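# A Reflection Proof of the Dynamic Regret Bound for Non-Stationary Dueling Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of S. Lu, Miao, Yang, Hu and Zhang, which bounds the dynamic regret of their dueling bandits method DM²L by $O(T^{3/4}\sqrt{1+C_T})$ without knowledge of the path length $C_T$. Existing proofs of such bounds smooth the objective, apply Stokes' theorem, and then control the distortion caused by the link function. We replace these steps by pairing each exploratory direction with its mirror image and comparing two slopes of a concave function on a line. The theorem as printed turns out to be false, because of the projection of the exploratory ranker and the scaling of the meta learning rate. We repair these two lines of the algorithm and prove the printed inequality with the same constants and without its second term. Separate counterexamples show that neither line can be left as it stands.

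**Keywords:** Online learning to rank · Dueling bandits · Dynamic regret

## 1 Introduction

In online learning to rank, a ranking model improves by observing which of two rankers its users prefer. Dueling bandit gradient descent (DBGD) [9] compares the current ranker with a random perturbation and moves toward the perturbation when it wins. When preferences drift, the best step size depends on how far the optimal ranker travels, which is unknown. S. Lu et al. [5] therefore proposed DM²L, which combines several step sizes by exponential weights. Their Theorem 2 bounds its dynamic regret.

Their proof passes through a smoothed preference function. Its gradient formula is quoted from [9], and for the central claim, that this function is almost convex, the reader is referred to an analogous theorem there.

We show that no smoothed function is needed. Reflect the exploratory direction in the hyperplane orthogonal to the direction of the optimal ranker. The two resulting rankers span a chord, and the line through it passes within the exploration radius of the optimum. Concavity along this line bounds the regret of a round by the expected progress of the update. One telescoping sum then finishes the proof.

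The theorem of [5] cannot be proved verbatim, since it is false even for concave utilities and the logistic link. We prove its inequality, for all parameter values, after the two repairs stated in Section 4.2. The whole proof is Section 5.1. The counterexamples in Section 6 only justify the repairs and play no part in that proof.

## 2 Related Work

Flaxman et al. [2] used Stokes' theorem to show that spherical exploration estimates the gradient of a smoothed function. Yue and Joachims [9] carried this over to dueling feedback through their almost-convexity theorem. DM²L combines their estimator with the step-size grid of Zhang et al. [10], which Zhao et al. [11] had adapted to bandit feedback.

The closest recent analysis is by Y. Lu et al. [6]. They obtain the same order of dynamic regret, measured in losses, for a variant that queries two symmetric points around an iterate in a shrunken domain. Their proof uses a weak sphere-to-ball identity, lemmas on smoothed losses, a bound on the bias caused by the link, and the guarantee of [10].

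Our Lemma 1 replaces the gradient identity, the smoothing estimates, and the almost-convexity or bias estimate together. It can be seen as the argument of [2] carried out on one chord at a time, so that the utility is never differentiated or smoothed. Reflection symmetry was used earlier by Saha et al. [8] to compute the mean of a sign-based gradient estimator. Our Lemma 2 is not new in substance: it merges the arguments of Zinkevich [12] and of Hedge [1, 3], as combined in [10], into one potential. The shrinking in Corollary 1 is from [2].

## 3 Problem Setup

Let $\mathbb B$ and $\mathbb S$ be the Euclidean unit ball and sphere of $\mathbb R^d$, and let $\mathcal W\subseteq R\mathbb B$ be compact and convex. In round $t$ the learner compares rankers $w_t$ and $w_t'$. A ranker $w$ beats $w'$ with probability
$$f_t(w,w')=\sigma\big(v_t(w)-v_t(w')\big).$$
Fix an exploration radius $0<\delta<L_\sigma/(L_vL_2)$, where the constants come from the following assumptions.

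- The utilities $v_t$ are fixed in advance, and are concave and $L_v$-Lipschitz on the set of rankers that can be compared. This set is $\mathcal W+\delta\mathbb B$ in Theorem 1 and $\mathcal W$ in Corollary 1.
- The link $\sigma:\mathbb R\to[0,1]$ is increasing, and $\sigma(x)+\sigma(-x)=1$.
- The link is $L_\sigma$-Lipschitz with $L_\sigma=\sigma'(0)$, and $\sigma'$ is $L_2$-Lipschitz.

Convexity of $\mathcal W$, concavity of $v_t$, and the requirement that $\sigma$ be steepest at $0$ are not listed in [5]. They belong to the model of [9], from which [5] imports almost convexity. That property fails if, for example, $v_t$ may be flat around a poor ranker or $\sigma$ may be flat around $0$.

Let $w_t^*$ maximize $v_t$ over $\mathcal W$. The dynamic regret and the path length are
$$\mathrm{DR}(T)=\sum_{t=1}^T r_t,\qquad r_t=f_t(w_t^*,w_t)+f_t(w_t^*,w_t')-1,\qquad C_T=\sum_{t=2}^T\|w_t^*-w_{t-1}^*\|.$$
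We write $\mathbb E_t$ for expectation given the rounds before $t$, and set
$$L=L_\sigma L_v,\qquad \lambda=\frac{L_\sigma}{L_\sigma-\delta L_vL_2},\qquad A=\sqrt{5R^2+2RC_T}.$$

## 4 Method

We first recall DM²L and its printed guarantee, then state the repairs and the theorem, and finally give a version that never leaves $\mathcal W$.

### 4.1 DM²L as Printed

There are $N=\lceil\log_2\sqrt{1+4T/5}\rceil+1$ experts. Expert $i$ has an arbitrary initial ranker $w_1^i\in\mathcal W$, and its step size and initial weight are
$$\gamma_i=2^{i-1}R\sqrt{5/T},\qquad \pi_1^i=\frac{N+1}{i(i+1)N}.$$
In round $t$, the method draws $u_t$ uniformly from $\mathbb S$ and compares $w_t=\sum_i\pi_t^iw_t^i$ with $w_t'=\Pi_{\mathcal W}[w_t+\delta u_t]$. Put $g_t=u_t$ if $w_t'$ wins, and $g_t=0$ otherwise. The updates are
$$w_{t+1}^i=\Pi_{\mathcal W}[w_t^i+\gamma_ig_t],\qquad \pi_{t+1}^i=\frac{\pi_t^i\,e^{\eta\langle g_t,w_t^i-w_t\rangle}}{\sum_j\pi_t^j\,e^{\eta\langle g_t,w_t^j-w_t\rangle}},\tag{1}$$
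where $\eta=\alpha d/\delta$ and $\alpha=4/\sqrt T$. Theorem 2 of [5] asserts that the choice
$$\delta=\sqrt{\frac{3\lambda d}{(11+2\lambda)L\sqrt T}}\tag{2}$$
gives
$$\mathbb E[\mathrm{DR}(T)]\le\sqrt{3(11+2\lambda)\lambda dL}\,(1+A)\,T^{3/4}+\lambda\big(1+\ln(N+1)\big)\sqrt T.\tag{3}$$

### 4.2 The Repaired Method

Each repair supplies something that the proof in [5] takes for granted.

- **Exploration.** Use $w_t'=w_t+\delta u_t$. The proof in [5] treats $v_t\circ\Pi_{\mathcal W}$ as though it were concave, which it need not be.
- **Scaling.** Keep $\alpha=4/\sqrt T$, but use $\eta=\alpha/(2R)$. The proof in [5] applies the Hedge bound for losses of range $1$ to surrogate losses of range $2dR/\delta$. This value of $\eta$ rescales them to range $1$.

**Theorem 1.** *The repaired DM²L satisfies*
$$\mathbb E[\mathrm{DR}(T)]\le\frac{3\lambda d}{\delta}A\sqrt T+(3+2\lambda)\delta LT.\tag{4}$$
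*In particular, under (2),*
$$\mathbb E[\mathrm{DR}(T)]\le\sqrt{3(11+2\lambda)\lambda dL}\,\Big(1+\sqrt{5R^2+2RC_T}\Big)T^{3/4},$$
*and so (3) holds.*

### 4.3 Extension to Exploration Inside the Parameter Space

The repaired exploratory ranker may lie up to $\delta$ outside $\mathcal W$. If this is not allowed, one can instead keep the experts away from the boundary.

**Corollary 1.** *Suppose $r\mathbb B\subseteq\mathcal W$ and $\delta\le r$. Run the repaired method with the experts initialized in, and projected onto, $(1-\delta/r)\mathcal W$. Then all compared rankers lie in $\mathcal W$, and (4) holds with the extra term $2\lambda(R/r)\delta LT$. In particular, (2) implies (3) whenever $\lambda R/r\le4$.*

## 5 Analysis

This section proves Theorem 1 and Corollary 1. Besides elementary facts, we use only Hoeffding's lemma [4]: a mean-zero random variable $X$ with values in an interval of length $\ell$ satisfies $\ln\mathbb E e^X\le\ell^2/8$.

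### 5.1 Proof of Theorem 1

The first lemma charges the regret of a round to the expected progress toward the optimal ranker.

**Lemma 1.** *In every round, $\mathbb E_t\|g_t\|^2\le1/2$ and*
$$r_t\le\frac{2\lambda d}{\delta}\,\mathbb E_t\langle g_t,w_t^*-w_t\rangle+(3+2\lambda)\delta L.$$

*Proof.* Condition on the past and drop the index $t$. Put
$$y=w^*-w,\qquad \Delta=v(w^*)-v(w)\ge0,\qquad q(u)=v(w+\delta u)-v(w).$$
Lipschitz continuity and concavity give
$$|q(u)|\le\delta L_v,\qquad q(u)+q(-u)\le0.\tag{5}$$
Given $u$, the exploratory ranker wins with probability $\sigma(q(u))$. By (5), $\sigma(q(u))+\sigma(q(-u))\le1$, which proves the first claim. Moreover,
$$r_t=\sigma(\Delta)+\sigma(\Delta-q(u))-1\le2L_\sigma\Delta+\delta L.\tag{6}$$
This settles the case $y=0$, so assume $y\ne0$.

Let $\bar u$ be the reflection of $u$ in the hyperplane $y^\perp$. Then $\delta(u-\bar u)=\theta y$, where $\theta=2\delta\langle u,y\rangle/\|y\|^2$ is almost surely nonzero. The chord slope
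$$m=\frac{q(u)-q(\bar u)}{\theta}$$
is unchanged when $u$ and $\bar u$ are exchanged. If $\theta>0$, the points $w+\delta\bar u$, $w+\delta u$, $w^*+\delta u$ lie on a line in this order, with successive differences $\theta y$ and $y$. The slopes of a concave function decrease, so $m\ge v(w^*+\delta u)-v(w+\delta u)$. Hence
$$m\ge\Delta-\delta L_v-q(u).\tag{7}$$
If $\theta<0$, then (7) holds with $q(\bar u)$ in place of $q(u)$. If also $m<0$, then $q(u)>q(\bar u)$, so (7) holds as written. With (5), we get in all cases
$$m\ge\Delta-2\delta L_v,\qquad \min\{m,0\}\ge-\delta L_v-q(u).\tag{8}$$

On $[-\delta L_v,\delta L_v]$ we have $\sigma'\ge L_\sigma-\delta L_vL_2=L_\sigma/\lambda$. The mean value theorem therefore gives $\sigma(q(u))-\sigma(q(\bar u))=\kappa\theta m$ with $L_\sigma/\lambda\le\kappa\le L_\sigma$. By (8),
$$\lambda\kappa m\ \ge\ L_\sigma m+(\lambda-1)L_\sigma\min\{m,0\}\ \ge\ L_\sigma\Delta-(1+\lambda)\delta L-(\lambda-1)L_\sigma q(u).\tag{9}$$

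Since $u$ and $\bar u$ have the same distribution,
$$\frac d\delta\,\mathbb E\langle g,y\rangle=\frac d{2\delta}\,\mathbb E\Big[\big(\sigma(q(u))-\sigma(q(\bar u))\big)\langle u,y\rangle\Big]=\mathbb E[p\,\kappa m],\qquad p(u)=\frac{d\langle u,y\rangle^2}{\|y\|^2}.$$
The weight $p$ is nonnegative and has mean $1$. It is also even, so $\mathbb E[pq]\le0$ by (5). Averaging (9) with this weight gives
$$L_\sigma\Delta\le\frac{\lambda d}{\delta}\,\mathbb E\langle g,y\rangle+(1+\lambda)\delta L,$$
and (6) completes the proof. ∎

The second lemma bounds the total progress.

**Lemma 2.** $\displaystyle\mathbb E\sum_{t=1}^T\langle g_t,w_t^*-w_t\rangle\le\frac32A\sqrt T.$

*Proof.* Let $\gamma=A/\sqrt T$. Since $0\le C_T\le2RT$, we have $\gamma_1\le\gamma\le\gamma_N$. Fix an expert $i$ with $\gamma_i\le\gamma\le2\gamma_i$. For $z\in\mathcal W$, nonexpansiveness of the projection and Hoeffding's lemma, applied to the two updates in (1), give
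$$\|w_{t+1}^i-z\|^2\le\|w_t^i-z\|^2-2\gamma_i\langle g_t,z-w_t^i\rangle+\gamma_i^2\|g_t\|^2,\tag{10}$$
$$\ln\pi_{t+1}^i\ge\ln\pi_t^i+\eta\langle g_t,w_t^i-w_t\rangle-\tfrac12\eta^2R^2\|g_t\|^2.$$
Together they yield
$$\langle g_t,z-w_t\rangle\le\Phi_t(z)-\Phi_{t+1}(z)+\frac{\gamma_i+\eta R^2}{2}\|g_t\|^2,\qquad \Phi_t(z)=\frac{\|w_t^i\|^2-2\langle w_t^i,z\rangle}{2\gamma_i}-\frac{\ln\pi_t^i}{\eta}.$$

Take $z=w_t^*$ and sum over $t$. Each $\Phi_t$ is $(R/\gamma_i)$-Lipschitz, so the changes of $z$ cost at most $RC_T/\gamma_i$. The first numerator in $\Phi_t$ lies in $[-R^2,3R^2]$. Also $\ln\pi_{T+1}^i\le0$ and $-\ln\pi_1^i\le\ln(i(i+1))\le2^i-1$. Using $\mathbb E\|g_t\|^2\le1/2$, we obtain
$$\mathbb E\sum_{t=1}^T\langle g_t,w_t^*-w_t\rangle\le\frac{A^2}{2\gamma_i}+\frac{\gamma_iT}{4}+\frac{2^i-1}{\eta}+\frac{\eta R^2T}{4}.$$
As $\eta=2/(R\sqrt T)$, the last two terms sum to $2^{i-1}R\sqrt T=\gamma_iT/\sqrt5$. The right side is therefore at most $\big(\gamma^2/(2\gamma_i)+\gamma_i\big)T$. This is at most $\frac32\gamma T$, because $(\gamma-\gamma_i)(\gamma-2\gamma_i)\le0$. ∎

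Summing Lemma 1 over $t$ and applying Lemma 2 gives (4). Under (2),
$$\frac{3\lambda d\sqrt T}{\delta}=(11+2\lambda)\delta LT=\sqrt{3(11+2\lambda)\lambda dL}\;T^{3/4},$$
which proves Theorem 1. ∎

### 5.2 Proof of Corollary 1

Convexity gives $(1-\delta/r)\mathcal W+\delta\mathbb B\subseteq\mathcal W$. The points $z_t=(1-\delta/r)w_t^*$ have path length at most $C_T$, so Lemma 2 holds with $z_t$ in place of $w_t^*$. They also satisfy $\|z_t-w_t^*\|\le\rho:=\delta R/r$.

In Lemma 1, take $y=z_t-w_t$ and leave $\Delta$ unchanged. If $y=0$, then $\Delta\le\rho L_v$ and (6) suffices. Otherwise the right sides of (7) and (8) drop by $\rho L_v$, and that of (9) drops by $\lambda\rho L$. Each round thus costs at most $2\lambda\rho L$ more. Finally, $3+2\lambda+2\lambda R/r\le11+2\lambda$ when $\lambda R/r\le4$. ∎

## 6 Counterexamples

We now show that (3) fails if either repair is omitted. Both examples use the logistic link, with $L_\sigma=1/4$ and $L_2=1/10$. The radius $\delta$ satisfies (2), all experts start at $0\in\mathcal W$, and $T\to\infty$.

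Put $G_t^i=\sum_{s<t}\langle g_s,w_s^i\rangle$. By (1), and by (10) with $z=0$,
$$\pi_t^i\propto\pi_1^ie^{\eta G_t^i},\qquad G_t^1\ge-\gamma_1T/2.\tag{11}$$
We use the Azuma and McDiarmid inequalities [7]. Each bounds by $2e^{-\Omega(x^2/n)}$ the probability of a deviation $x$ from the mean. The first applies to a martingale with $n$ bounded increments, and the second to a function of $n$ independent variables with bounded differences.

Azuma's inequality and a union bound over intervals give the following *drift bound*. For a process with bounded increments, the probability of rising by $x$ over some interval of rounds on which all conditional mean increments are at most $-\mu$ is $O(T^2)e^{-\Omega(\mu x)}$.

### 6.1 The Projection

**Proposition 1.** *Let $w_t'=\Pi_{\mathcal W}[w_t+\delta u_t]$, with either value of $\eta$. For all large $T$, there is an instance with $d=2$ and $C_T=0$ on which the right side of (3) is at most $T/4$, while $\mathbb E[\mathrm{DR}(T)]\ge T/3$.*

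*Proof.* Let $\psi(x)=x_1+x_2-4|x_1-x_2|$ and take
$$\mathcal W=[0,a]^2,\qquad R=2a,\qquad v_t(w)=\psi(w/a),\qquad L_v=6/a.$$
The optimum is $(a,a)$, with utility $2$. For a small constant $\epsilon>0$, set
$$\lambda=\frac1{1-2.4\epsilon},\qquad a=\frac{4\lambda}{(11+2\lambda)\epsilon^2\sqrt T}.$$
Then $\delta=\epsilon a$ satisfies (2), and the right side of (3) is $\big(\frac32(11+2\lambda)\epsilon+o(1)\big)T\le T/4$. Both values of $\eta$ satisfy $\eta a=O(T^{-1/2})$.

Let $u^+$ be the coordinatewise positive part of $u$. Integration over the circle gives
$$\mathbb E[(u_1^++u_2^+)u_1]=\tfrac14,\qquad \mathbb E[|u_1^+-u_2^+|\,u_1]=\tfrac18.$$
At $w_t=0$, each coordinate of $\mathbb E_tg_t$ therefore equals $\mathbb E[\sigma(\epsilon\psi(u^+))u_1]=-\epsilon/16+O(\epsilon^2)<0$. There we also have $r_t\ge\sigma(2)+\sigma(2-6\epsilon)-1>1/2$.

By continuity in $w_t/a$, there is a constant $c>0$, independent of $T$, such that $\|w_t\|\le ca$ implies that $r_t\ge1/2$ and that both coordinates of $\mathbb E_tg_t$ are at most $-c$. Let $\tau$ be the first round with $\|w_t\|>ca$, or $T+1$ if there is none.

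Coordinate $j$ of $w_\tau^i$ is at most $\gamma_i\max_{s\le\tau}\sum_{s\le k<\tau}g_{k,j}$. By the drift bound, this maximum is at most $\ln^2T$ with probability $1-o(1)$. The experts $i\le N/2$ have $\gamma_i=O(aT^{-1/4})$, so they then satisfy $\|w_\tau^i\|=o(a)$.

For the other experts, let $Z_t=\sum_{i>N/2}\pi_1^ie^{\eta G_t^i}$, so that $Z_1=O(1/N)$. For $t<\tau$, the increment $\eta\langle g_t,w_t^i\rangle$ is $O(T^{-1/2})$ and has nonpositive conditional mean. Thus $\mathbb E_tZ_{t+1}\le(1+O(1/T))Z_t$, and $\mathbb EZ_\tau=O(1/N)$. By (11), these experts have total weight $O(Z_\tau)$ at time $\tau$.

Hence $w_\tau/a\to0$ in probability, which forces $\Pr(\tau\le T)\to0$. Since every $r_t$ is nonnegative, $\mathbb E[\mathrm{DR}(T)]\ge(1/2-o(1))T$. ∎

### 6.2 The Learning Rate

**Proposition 2.** *Let $w_t'=w_t+\delta u_t$, but keep $\eta=\alpha d/\delta$. There are instances with $d=R=L_v=1$ and $C_T=1/2$ on which $\mathbb E[\mathrm{DR}(T)]=\Omega(T^{4/5}/\ln^2T)$, while the right side of (3) is $O(T^{3/4})$.*

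*Proof.* Here $\delta$ and $\eta$ are both $\Theta(T^{-1/4})$. Set
$$T_1=\lfloor2T/45\rfloor,\quad n=\lfloor T^{4/5}\rfloor,\quad \epsilon=1/\ln^2T,\quad h=T^{1/4}\ln T,\quad b=T^{3/10}.$$
Take $\mathcal W=[0,1]$, with $v_t(w)=-w$ for $t<T_1$ and $v_t(w)=-\epsilon|w-1/2|$ afterwards. We show that $w_t$ is far from $1/2$ in most rounds of $J=[T_1,T_1+n]$.

Each $g_t$ takes each of the values $\pm1$ with conditional probability $1/4+O(\delta)$. Before $T_1$, the $g_t$ are i.i.d. with mean $-\Theta(\delta)$. Afterwards, $|\mathbb E_tg_t|\le\epsilon\delta$.

*Step 1: fast experts have negligible weight.* Call expert $i$ fast if $\gamma_i>T^{-1/3}$, and slow otherwise. For a fast expert, put $\gamma=\min\{\gamma_i,1\}$ and $k=\lfloor1/\gamma\rfloor$. Comparison with a copy restarted from $0$ gives
$$w_t^i\ge\gamma(g_{t-k}+\dots+g_{t-1})^+.$$
For $k<t<T_1$, the right side has mean $\Omega(\gamma\sqrt k)=\Omega(T^{-1/6})$, since $k\delta=o(\sqrt k)$. Changing one $g_s$ changes the sum of these right sides by at most $2$. By the McDiarmid and Azuma inequalities, with probability $1-o(1)$, all fast $i$ and all $t\in J$ satisfy
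$$G_t^i\le-\Omega(\delta T^{5/6})+\delta n+\sqrt T\ln T=-\Omega(T^{7/12}).$$
By (11), the fast experts then have total weight $o(1)$ throughout $J$.

*Step 2: the leading experts avoid $1/2$.* Define $D_1=0$ and $D_{t+1}=(D_t+g_t)^+$. Let $M_t=\max_{s\le t}D_s$, and let $Q_t$ count the moves of $D$ before time $t$. Put
$$Y_t=D_t-\sqrt{Q_t},\qquad H_t=\sum_{s<t}g_sD_s=\frac{D_t^2-Q_t}{2}.$$
With probability $1-o(1)$, the drift bound gives $M_{T_1}\le b/2$, and Azuma's inequality gives $Q_t=(1+o(1))T/45$ on $J$. For the latter, note that the number of moves blocked at $0$ is at most $\max_s|\sum_{k<s}g_k|=O(\delta T)$. Assume these events and that of Step 1. Then $\gamma_1\sqrt{Q_t}=1/3+o(1)$ on $J$.

Let $\tau>T_1$ be the first time with $Y_t>b/2$ or $M_t-D_t>b$. A slow expert has $\gamma_ib=o(1)$, so before $\tau$ it cannot return to $0$ after reaching $1$. Thus
$$w_t^i=\gamma_iD_t-\rho_t,\qquad \rho_t=(\gamma_iM_t-1)^+,\qquad t<\tau.$$
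Summation by parts gives
$$G_t^i=\gamma_iH_t+\sum_{1<s<t}(\rho_s-\rho_{s-1})(D_s-D_t)\le\gamma_i(H_t+b^2),$$
since at most $b$ terms of the sum are positive and each is at most $\gamma_ib$. Now let $t\in J$ with $t<\tau$. Since $\gamma_2M_t\le2/3+o(1)$, we have $G_t^i=\gamma_iH_t$ for $i=1,2$. Using $\eta h\to\infty$, we find two cases.

- If $Y_t\le-h$, every slow $i\ge2$ has $G_t^i-G_t^1\le\gamma_1(H_t+2b^2)=-\Omega(h)$. So $\pi_t^1=1-o(1)$ and $w_t\le1/3+o(1)$.
- If $Y_t\ge h$, then $G_t^2-G_t^1=\Omega(h)$, so $\pi_t^1=o(1)$. Every slow $i\ge2$ has $w_t^i\ge\min\{\gamma_2D_t,1-\gamma_ib\}$, so $w_t\ge2/3-o(1)$.

*Step 3: these cases cover most of $J$.* In both cases $Y$ drifts toward $0$ at rate $\Omega(\epsilon\delta)$, because $\sqrt{Q_t}$ changes by only $O(T^{-1/2})$ per round. If $\tau\in J$, then during $J$ the process $Y$ either rose by $b/3$ while above $h$, or fell by $b/3$ while below $-h$. The drift bound gives $\Pr(\tau\in J)=o(1)$.

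Let $\phi$ be the convex $C^1$ function that vanishes below $-2h$, has second derivative $1/(4h)$ on $(-2h,2h)$, and is affine above $2h$. Condition only on a history before $T_1$ with $M_{T_1}\le b/2$ and $Q_{T_1}\ge T/50$. Since $0\le\phi'\le1$, every $t\in J$ satisfies
$$\mathbb E_t[\phi(Y_{t+1})-\phi(Y_t)]\ge\Omega(1/h)\,\mathbb I_{\{|Y_t|<h\}}-O(\epsilon\delta).$$
Up to time $\tau$ we have $0\le\phi(Y_t)=O(b)$. Summing, the expected number of $t\in J$ with $t<\tau$ and $|Y_t|<h$ is $O(hb+h\epsilon\delta n)=o(n)$.

With probability $1-o(1)$, at least $n/2$ rounds of $J$ therefore have $|w_t-1/2|\ge1/7$, and each has $r_t=\Omega(\epsilon)$. Finally, $r_t\ge0$ for $t\ge T_1$, and $\mathbb E_tr_t\ge0$ for $t<T_1$ by (5) and the identity in (6). Hence $\mathbb E[\mathrm{DR}(T)]=\Omega(\epsilon n)$. ∎

## 7 Conclusion and Future Work

After two repairs to DM²L, the dynamic regret bound stated in [5] follows from one reflection and one potential, with no smoothing and no gradient identity. Omitting either repair makes the bound false.

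If both rankers must lie in $\mathcal W$, our bound depends on $R/r$, and we recover the printed constants only for $\lambda R/r\le4$. We do not know whether some method attains (3) on every convex parameter space under that restriction.
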